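# The Closed-Loop Horizon of PAC Symbolic Abstractions: Bounds for the Marine Vessel Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic abstraction learned from one-step samples misses few transitions under the sampling distribution, but feedback can steer the state towards those it misses. We quantify this effect for a noise-free planar vessel with unknown hazard regions, a uniform grid, and $n_u$ inputs whose turning angles are bounded integer multiples of one angle. The abstraction must remain valid for $N$ steps under every controller that observes the sequence of cells. For a fixed grid, accuracy and confidence, we prove that $\exp(O(\sqrt{n_uN}\log(n_uN)))$ uniform samples suffice. On suitable fixed grids, and for $37\le n_u\le N$, we prove that $\Omega(\exp(\sqrt{n_uN}/220))$ evaluations are necessary, even for an adaptive learner, if it reports only transitions that exist. Hence $M$ samples support a worst-case horizon of order $(\log M)^2$, up to a factor $(\log\log M)^2$. An example shows a learned abstraction certifying a specification that no trajectory satisfies.

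## I. Introduction

In symbolic control, a continuous system is replaced by a finite abstraction, on which controllers for logic specifications can be computed [2]. Devonport, Saoud and Arcak [1] learn such an abstraction from a deterministic black box by sampling each cell and recording the cells reached. They prove a Probably Approximately Correct (PAC) bound: with high confidence, the unrecorded transitions occupy at most a fraction $\mu$ of each cell. Their refinement theorem then gives a success probability of $(1-\mu)^N$ over $N$ steps. This suggests that the sample size need only grow linearly with $N$.

That probability is computed under a product of one-step measures, as if the state were redrawn in its cell after each step. Coppola, Peruffo and Mazo [3], [4] observed that actual trajectories do not have this distribution. In their example [3, Section 3.3], the dynamics squeeze a cell into part of another. One might therefore hope that a polynomial sample size survives for volume-preserving systems, such as the marine vessel used in [1].

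We show that it does not, and determine the growth rate up to a logarithmic factor in the exponent. We consider the vessel together with unknown measurable hazards, on which it is lost. There are two contributions.

1. If the turning angles are bounded integer multiples of one angle, the algorithm of [1] is valid on actual trajectories after $\exp(O(\sqrt{n_uN}\log(n_uN)))$ samples. This holds simultaneously for all controllers that observe cells, whatever their memory, and uniformly in the speeds, the angle and the hazards. For a fixed number of arbitrary turning angles, the bound is still subexponential in $N$.
2. The square root is optimal in both $n_u$ and $N$, for $37\le n_u\le N$. The lower bound holds on a fixed grid, for every learner that builds an abstraction without spurious transitions before the controller is chosen.

Among related results, [4] samples whole trajectories under random inputs, and covering all $n_u^N$ input sequences makes its bound deteriorate exponentially in $N$. Nazeri, Soudjani and Abate [5] obtain closed-loop PAC guarantees from one-step data, but require additive noise with a bounded density. Sound abstractions can also be built from Lipschitz bounds [6], which hazards violate. The minimax bounds of [7] concern the approximation of reachable sets under a given flow. We know of no earlier closed-loop lower bound for learned abstractions that is nearly matched by an upper bound in a noise-free, volume-preserving setting.

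Several ideas in the proofs have precedents. Probing a fixed quantizer by feedback is due to Delchamps [8], and contraction rates under quantized feedback are studied in [9]. Our steering lemma adapts expansions in a rational base [10] to the Gaussian integers. For billiards in almost every triangle, Scheglov [11] showed that many itineraries force very close encounters at nearby times, and excluded these by a genericity argument. We use the same first step. We then bound the number of *orders of magnitude* of such encounters by a count in the style of Erdős's distinct subset sums [12], which needs no genericity of the parameters.

Section II describes the model and the learned abstraction. Section III proves the two bounds, and Section IV gives the example.

**Notations:** The plane is identified with $\mathbb C$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Lebesgue measure on $\mathbb C\times\mathbb T$ is denoted by vol. The Gaussian integers are $\mathbb Z[i]$. Logarithms are natural.

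## II. Symbolic abstractions for planar vessels

### A. Preliminaries

The undisturbed vessel has position $z$, heading $\psi$, and kinematics $\dot z=e^{i\psi}(u_1+iu_2)$, $\dot\psi=u_3$. Holding an input for one sampling period produces a fixed displacement in the body frame and a fixed turn.

**Definition 1.** A *vessel* has state space $X=D\times\mathbb T$, where $D$ is a half-open axis-parallel rectangle, an absorbing failure state $\bot$, and a set $U$ of $n_u$ inputs. Each input has a displacement $v_u\in\mathbb C$, a turn $\theta_u\in\mathbb T$ and a Borel *hazard set* $F_u\subseteq X$. The transition map is
$$\Delta((z,\psi),u)=(z+e^{i\psi}v_u,\ \psi+\theta_u), \tag{1}$$
except that the successor is $\bot$ if $(z,\psi)\in F_u$ or the new position is outside $D$. For an integer $\kappa\ge1$, the vessel is *$\kappa$-commensurate* if $\theta_u=k_u\theta$ for one angle $\theta$ and integers $|k_u|\le\kappa$.

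Yaw rates on a uniform grid symmetric about zero give a commensurate vessel. Four such rates, for instance, give $\kappa=3$.

Let $\Theta_\ell$ be the set of sums of at most $\ell$ turns, including $0$, and let $g(\ell)$ be its cardinality. We always have $g(\ell)\le(\ell+1)^{n_u}$. In the $\kappa$-commensurate case, $g(\ell)\le2\kappa\ell+1$.

### B. Symbolic abstraction

Divide $D$ by a grid into half-open rectangles of size $\eta_1\times\eta_2$, and divide $\mathbb T$ into equal arcs. The products form a set $X_d$ of $n_x$ cells. Write $[x]$ for the cell containing $x$, and set $[\bot]=\bot$.

An *abstraction* assigns a set $\Delta_d(q,u)\subseteq X_d\cup\{\bot\}$ to each cell $q$ and input $u$. It is *genuine* if every element of $\Delta_d(q,u)$ equals $[\Delta(x,u)]$ for some $x\in q$. It is *$\mu$-accurate* if each missed set
$$E_{q,u}=\{x\in q:\ [\Delta(x,u)]\notin\Delta_d(q,u)\}$$
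has volume at most $\mu\,\mathrm{vol}(q)$.

### C. PAC bounds

We use Algorithm 1 of [1] with uniform sampling. For every pair $(q,u)$, it draws $M$ independent points of $q$ and takes $\Delta_d(q,u)$ to be the set of cells of their successors. Its output is genuine.

**Proposition 1** ([1], after [13]). The output is $\mu$-accurate with probability at least $1-\delta$ if
$$M\ge\frac1\mu\Big((n_x+1)\log2+\log\frac{n_xn_u}{\delta}\Big). \tag{2}$$

Indeed, each pair has $2^{n_x+1}$ candidate successor sets. A candidate that misses more than a fraction $\mu$ contains all sampled successors with probability at most $e^{-\mu M}$.

## III. Main result

### A. Problem formulation and standing assumptions

A *controller* is any map $\mathcal C$ from finite sequences of cells to $U$. It acts on the vessel through $u_t=\mathcal C([x_0],\dots,[x_t])$ and $x_{t+1}=\Delta(x_t,u_t)$. The state is never resampled.

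**Definition 2.** The *closed-loop error* $e_N(\Delta_d)$ is the maximum, over all controllers and initial cells $q_0$, of
$$\frac{\mathrm{vol}\{x_0\in q_0:\ x_t\neq\bot\text{ and }x_t\in E_{[x_t],u_t}\text{ for some }t<N\}}{\mathrm{vol}(q_0)}.$$

Suppose that $e_N(\Delta_d)\le\alpha$ and that a controller enforces an $N$-step specification on the abstraction from $q_0$. Then it enforces that specification on the vessel for at least a fraction $1-\alpha$ of $q_0$. This is the counterpart of [1, Theorem 1] for actual trajectories.

We ask how many evaluations of $\Delta$ are needed to find a genuine abstraction with small closed-loop error. Genuineness rules out the useless abstraction that contains every transition.

For a fixed input sequence, the maps (1) are injective and preserve volume, so the error is at most $Nn_x\mu$. Any further loss comes from feedback, which can move different parts of a cell onto the same set.

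### B. Closed-loop guarantee

We bound the number of parts into which feedback can cut a cell. The first lemma will limit the possible distances between cuts.

For $\xi=(w,b)\in\mathbb C\times\mathbb R$, put
$$f_\xi(\psi)=\mathrm{Re}(e^{i\psi}w)-b,\qquad \|\xi\|=|w|+|b|.$$
Given a base $B$, the *level* of $y>0$ is the integer $a$ such that $B^{-a-1}<y\le B^{-a}$.

**Lemma 1.** Let $V$ be the set of integer combinations of $r$ vectors in $\mathbb C\times\mathbb R$, with coefficients of modulus at most $H\ge1$. Let $B\ge6rH$ be an integer. There are a set $K$ of at most $28r$ integers and a set $\Psi\subseteq\mathbb T$ of relative measure at most $84r/B$ with the following property. For all $\psi\notin\Psi$ and $\xi\in V\setminus\{0\}$, the number $|f_\xi(\psi)|$ is nonzero and its level belongs to $K$.

*Proof.* Let $V_a$ consist of the vectors of $V$ whose norm has level $a$. We consider only those $a$ for which $V_a$ is nonempty. Let $h_a$ be the least integer $h\ge6$ such that $V_a$ is covered by at most $B^{h/4}$ closed balls of radius $B^{-a-h}$ with centres in $V_a$. It exists because $V$ is finite. Put
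$$J_a=\{a,\dots,a+h_a\},\qquad K=\bigcup_aJ_a.$$

*Size of $K$.* For each $a$ there is a set $Y_a$ of at least $B^{h_a/6}$ vectors, with norms at most $B^{1-a}$ and pairwise distances greater than $B^{1-a-h_a}$:

- If $h_a=6$, take $\{0,\xi,\dots,(B-1)\xi\}$ for any $\xi\in V_a$.
- If $h_a>6$, take a maximal subset of $V_a$ with the required separation. The balls of radius $B^{1-a-h_a}$ about its points cover $V_a$. By minimality of $h_a$, it has more than $B^{(h_a-1)/4}\ge B^{h_a/6}$ points.

Consider $p\geq1$ pairwise disjoint intervals $J_a$, and add up one vector from each of the corresponding sets $Y_a$. Different choices give different sums. Indeed, at the smallest $a$ where two choices differ, the difference has norm greater than $B^{1-a-h_a}$. The later terms contribute at most
$$2\sum_{a'>a+h_a}B^{1-a'}\le4B^{-a-h_a}<B^{1-a-h_a}.$$
Every sum is an integer combination of the $r$ generators with coefficients of modulus at most $p(B-1)H$. Hence, if $p\le3r$,
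$$B^{\sum h_a/6}\le(2pBH)^r\le B^{2r}.$$
Since $h_a\ge6$, this excludes $p=3r$, and therefore all larger $p$. Every disjoint family thus satisfies $\sum h_a\le12r$ and covers at most $14r$ integers.

A minimal cover of $K$ by intervals $J_a$ splits into two disjoint families, by taking alternate intervals from left to right. So $K$ has at most $28r$ elements.

*The exceptional headings.* For $\xi\ne0$, we claim that the set where $|f_\xi|\le\varepsilon\|\xi\|$ has relative measure at most $2\sqrt\varepsilon$. We may assume that $\varepsilon\le1/2$ and that the set is nonempty. Then $|w|\ge\|\xi\|/4$, so $\cos(\psi+\arg w)$ is confined to an interval of length $8\varepsilon$. The claim follows from $\cos s-\cos t\ge2((t-s)/\pi)^2$ for $0\le s\le t\le\pi$.

Let $\Psi_a$ be the set of headings at which $|f_\xi|\le B^{-a-h_a}$ for some $\xi\in V_a$. At such a heading, some centre $\xi'$ of the cover of $V_a$ satisfies $|f_{\xi'}|\le2B^{1-h_a}\|\xi'\|$. The relative measure of $\Psi_a$ is therefore at most
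$$B^{h_a/4}\cdot2\sqrt{2B^{1-h_a}}\le3/B.$$
Take $\Psi=\bigcup_a\Psi_a$, a union of at most $28r$ sets. Outside it, every $\xi\in V_a$ satisfies $B^{-a-h_a}<|f_\xi|\le B^{-a}$, so the level of $|f_\xi|$ belongs to $J_a$. ∎

Now remove the hazards. Fix a controller, an initial cell $q_0=Q_0\times A_0$ and an initial heading $\psi_0\in A_0$. A *piece of order $t$* is a nonempty set consisting of all $z_0\in Q_0$ that generate a given cell sequence $q_0,\dots,q_t$.

On such a piece, the inputs and headings up to time $t$ are constant, and $z_\tau=z_0+s_\tau$ for constants $s_\tau$, $\tau\le t$. A piece is therefore an intersection of translates of grid rectangles, and is itself a half-open rectangle. Indexed by their cell sequences, the pieces form a tree in which each node has at most four children.

**Lemma 2.** Let $\alpha\in(0,1)$ and $\ell\in\{1,\dots,N\}$. Put
$$r=n_ug(\ell)+1,\qquad B=\lceil336\,r\,g(N)\,Nn_x/\alpha\rceil.$$
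For all $\psi_0\in A_0$ outside a subset of relative measure at most $\alpha/2$, the number of pieces of order less than $N$ is at most
$$W=(4NB^2)^{224r+4N/\ell+1}.$$

*Proof.* Apply Lemma 1 with $H=Nn_x$ to the generators $(0,1)$ and $(e^{i\vartheta}v_u/\eta_1,0)$, where $\vartheta\in\Theta_\ell$ and $u\in U$. Apply it again with $-iv_u/\eta_2$ in place of $v_u/\eta_1$. Discard each $\psi_0$ for which $\psi_0+\Theta_N$ meets either exceptional set. Since $A_0$ occupies at least a fraction $1/n_x$ of the circle, the discarded fraction of $A_0$ is at most $168\,r\,g(N)n_x/B\le\alpha/2$. Fix a remaining $\psi_0$.

*Reduction to chains.* Call a descendant of a piece $P$, possibly $P$ itself, *large* if its width and height both exceed $1/B$ times those of $P$. Pieces of the same order are disjoint, so $P$ has at most $NB^2$ large descendants. Hence it has at most $4NB^2$ *first small* descendants, meaning those that are not large but have a large parent.

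A *chain* is a sequence $Q_0=P_0,P_1,\dots,P_j$ in which each piece is a first small descendant of the preceding one. Every piece is a large descendant of the last member of some chain. If all chains have $j\le j_*$, there are thus at most $(4NB^2)^{j_*+1}$ pieces. It remains to prove that $j\le224r+4N/\ell$.

*Length of a chain.* At least half of the steps shrink the same side by a factor of at least $B$. Suppose it is the horizontal side; the vertical case uses the second application of Lemma 1. Passing to a subsequence and projecting, we obtain intervals
$$I_0\supset\dots\supset I_p,\qquad |I_{a+1}|\le|I_a|/B,\qquad p\ge j/2.$$
Fix $y\in I_p$, and let $y_a$ be an endpoint of $I_a$ farthest from $y$. For $a<b$,
$$|I_a|/4\le|y_a-y_b|\le|I_a|. \tag{3}$$
Each endpoint has the form $y_a=\gamma_a-\mathrm{Re}\,s_{t_a}$. Here $t_a<N$, the number $\gamma_a$ is the abscissa of a grid line, and the displacements $s_t$ are those of $P_j$.

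Sort the $p+1$ indices by $t_a$ and group neighbours into at least $p/2$ disjoint pairs. At most $N/\ell$ pairs have a time difference greater than $\ell$. For any other pair, with times $t\le t'$,
$$s_{t'}-s_t=e^{i\psi_t}\sum_{\tau=t}^{t'-1}e^{i(\psi_\tau-\psi_t)}v_{u_\tau},\qquad \psi_\tau-\psi_t\in\Theta_\ell.$$
Moreover, $(\gamma_a-\gamma_b)/\eta_1$ is an integer of modulus at most $n_x$. Hence $|y_a-y_b|/\eta_1=|f_\xi(\psi_t)|$ for some $\xi\in V$, and $\xi\ne0$ by (3). Since $\psi_t\in\psi_0+\Theta_N$, the level of this number belongs to $K$.

At most two pairs share a level. Indeed, by (3), among any three pairs there are two whose distances differ by a factor of at least $B^2/4\ge B$. Therefore $p/2\le56r+N/\ell$, which gives the required bound on $j$. ∎

**Theorem 1.** There is an absolute constant $C$ such that the following holds for all $N\ge1$ and $\alpha\in(0,1)$. Every $\mu$-accurate abstraction of a $\kappa$-commensurate vessel satisfies
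$$e_N(\Delta_d)\le\frac\alpha2+Z^{C\sqrt{\kappa n_uN}}\,\mu,\qquad Z=\frac{2\kappa Nn_xn_u}{\alpha}. \tag{4}$$
For arbitrary turns, (4) holds with $\kappa=1$ in $Z$ and with the exponent replaced by $C(n_u)N^{n_u/(n_u+1)}$, where $C(n_u)$ depends only on $n_u$.

*Proof.* Let $E=\bigcup_{q,u}E_{q,u}$, so that $\mathrm{vol}(E)\le n_xn_u\mu\,\mathrm{vol}(q_0)$. Write $E^\psi$ for its slice at heading $\psi$. A trajectory with $x_t\in E$ has not yet failed, so it agrees up to time $t$ with the trajectory without hazards.

Fix a heading $\psi_0$ retained in Lemma 2. On a piece of order $t$, the map $z_0\mapsto z_t$ is a translation. The points of that piece for which $x_t\in E$ thus have area at most
$$\sum_{\vartheta\in\Theta_N}\mathrm{area}(E^{\psi_0+\vartheta}).$$
Summing over the pieces and integrating over $\psi_0$ gives
$$e_N(\Delta_d)\le\alpha/2+W\,g(N)\,n_xn_u\,\mu.$$

Suppose the vessel is $\kappa$-commensurate. If $N\ge\kappa n_u$, take $\ell=\lceil\sqrt{N/(\kappa n_u)}\rceil$. Then $r\le8\sqrt{\kappa n_uN}$ and $N/\ell\le\sqrt{\kappa n_uN}$, while $B$ and $g(N)$ are bounded by fixed powers of $Z$. If $N<\kappa n_u$, replace $W$ by the trivial bound $4^N\le4^{\sqrt{\kappa n_uN}}$. Both cases give (4).

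For arbitrary turns, take $\ell=\lceil N^{1/(n_u+1)}\rceil$ and use $g(\ell)\le(\ell+1)^{n_u}$. ∎

Theorem 1 and Proposition 1 show that only the sample size in [1] needs to change. For a $\kappa$-commensurate vessel, its algorithm achieves $e_N\le\alpha$ with confidence $1-\delta$ once
$$M\ge Z^{C'\sqrt{\kappa n_uN}}\log(2/\delta), \tag{5}$$
where $C'$ is absolute.

### C. Lower bound

We now construct a controller that concentrates a whole cell at nearly the rate allowed by Theorem 1. Put
$$\omega=\frac{2+i}{2-i},\qquad G_k=(2-i)^{-k}\mathbb Z[i],\qquad \Gamma=\{d\in\mathbb Z[i]:|d|^2\le10\}.$$
We have $|\omega|=1$, and $\Gamma$ consists of 37 *digits*. Every complex number is within $5^{-k/2}/\sqrt2$ of the square lattice $G_k$.

**Lemma 3.** Let $\tau\in G_k$ with $|\tau|\le\sqrt{5/2}$. There are digits $d_0,\dots,d_k$ such that the recursion $\tau_0=d_0$, $\tau_j=\omega\tau_{j-1}+d_j$ satisfies $\tau_k=\tau$ and $|\tau_j|\le\sqrt{5/2}$ for all $j$.

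*Proof.* For $k=0$, take $d_0=\tau$. For $k\ge1$, write $\tau=a/(2-i)^k$. Since $2+i$ and $2-i$ are coprime, the Gaussian integers $d$ for which $2+i$ divides $a-d(2-i)^k$ form a coset of $(2+i)\mathbb Z[i]$. This coset is a square grid of side $\sqrt5$, so it contains a point $d_k$ with $|\tau-d_k|\le\sqrt{5/2}$. Then $d_k\in\Gamma$. The number $(\tau-d_k)/\omega$ belongs to $G_{k-1}$ and has modulus at most $\sqrt{5/2}$, so induction applies. ∎

For a scale $\lambda>0$ and a digit $d$, consider the input with $v_u=\lambda d/\omega$ and $\theta_u=-\arg\omega$. In the coordinate $y=e^{-i\psi}z$, it acts by
$$y\mapsto\omega y+\lambda d.$$
The $k+1$ digits of Lemma 3 therefore implement $y\mapsto\omega^{k+1}y+\lambda\tau$. We call this *executing $\tau$ at scale $\lambda$*.

Call a grid *admissible* if $D$ contains the disc $|z|\le4$, both coordinate axes are grid lines, $\eta_1,\eta_2\le1$, and there are at least 12 heading arcs. On such a grid, the current cell determines a sector of angle $2\pi/3$ that contains $y$.

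> **Procedure Focus$(\lambda,m)$.** For $j=0,\dots,m-1$:
>
> 1. Put $\sigma=2\lambda(0.9)^j$ and $k=3+\lceil j/7\rceil$.
> 2. Read the current cell. Let $c$ be the point of modulus $\sigma/2$ on the bisector of its sector.
> 3. Execute at scale $\lambda$ a point $\tau\in G_k$ nearest to $-\omega^{k+1}c/\lambda$.

**Lemma 4.** Suppose the grid is admissible, there are no hazards, $\lambda\le1$, and initially $|y|\le2\lambda$. Then Focus$(\lambda,m)$ ends with $|y|\le2\lambda(0.9)^m$ and keeps $|z|<3.6$ throughout. It takes $\sum_{j<m}(4+\lceil j/7\rceil)\le4m^2$ steps.

*Proof.* Suppose $|y|\le\sigma$ at the start of round $j$. The angle between $y$ and $c$ is at most $\pi/3$, so
$$|y-c|^2\le|y|^2-\tfrac12\sigma|y|+\tfrac14\sigma^2\le\tfrac34\sigma^2.$$
Since $5^{-1/2}<(0.9)^7$, we also have
$$|\lambda\tau+\omega^{k+1}c|\le\lambda5^{-k/2}/\sqrt2\le0.032\,\sigma.$$
In particular $|\tau|<1.1$, so Lemma 3 applies. The round ends with $|y|\le(\sqrt3/2+0.032)\sigma<0.9\,\sigma$. It takes $k+1$ steps, during which $|z|=|y|\le2+\sqrt{5/2}<3.6$. ∎

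**Theorem 2.** Fix an admissible grid and integers $37\le n_u\le N$. Consider a randomized learner that makes at most $T$ adaptively chosen evaluations of $\Delta$. Suppose that, for every 1-commensurate vessel, it returns a genuine abstraction with $e_N<1$ with probability at least $2/3$. Then
$$T\ge\frac1{243}\exp\Big(\frac{\sqrt{n_uN}}{220}\Big).$$
This holds even if the learner is given all displacements and turns.

*Proof.* Put $n_s=\lfloor n_u/37\rfloor$ and $m=\lfloor\sqrt{N/(7n_s)}\rfloor\ge1$. Since $n_s\ge n_u/74$,
$$n_sm\ge\sqrt{n_sN/28}\ge\sqrt{n_uN}/46.$$
Give the vessel all 37 digits at each of the scales $\lambda_a=(0.9)^{am}$, $0\le a<n_s$. Any remaining inputs repeat the digit $0$. Fix one input $u_*$ with digit $0$, which turns the vessel on the spot.

*The controllers.* For $|\zeta|\le1$, define $\mathcal C_\zeta$ as follows, starting from a cell with a corner at $z=0$. It runs Focus$(\lambda_a,m)$ for $a=0,\dots,n_s-1$. It then executes at scale 1 a point of $G_{n_sm}$ nearest to $\zeta$, which has modulus below $1.4$. Finally, it applies $u_*$. This takes at most
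$$4n_sm^2+n_sm+2\le7n_sm^2\le N$$
steps. Without hazards, Lemmas 3 and 4 show that every trajectory from this cell stays in $D$ and, just before the last step, lies in
$$F^\zeta=\{(z,\psi)\in X:\ |e^{-i\psi}z-\zeta|\le\rho\},\qquad \rho=3(0.9)^{n_sm}.$$

*The vessels.* Let $S$ be the vessel without hazards. Let $S^\zeta$ have $F_{u_*}=F^\zeta$ and no other hazard. Call an abstraction *blind* if it has no transition to $\bot$ under $u_*$. Every genuine abstraction of $S$ is blind. For $S^\zeta$, every blind abstraction has $e_N=1$, because $\mathcal C_\zeta$ sends the whole initial cell to $\bot$ through $u_*$, at its last step or earlier.

Choose the points $\zeta$ on a grid of spacing $3\rho$ in $[-1/2,1/2]^2$. This gives at least $1/(9\rho^2)$ disjoint sets $F^\zeta$. When the learner runs on $S$, one of these sets contains an evaluated point with probability at most $9\rho^2T$. Unless that happens, the runs on $S$ and $S^\zeta$ with the same random seed coincide.

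The output on $S^\zeta$ is therefore blind with probability at least $2/3-9\rho^2T$. This probability cannot exceed $1/3$, so
$$T\ge\frac1{27\rho^2}=\frac{(10/9)^{2n_sm}}{243}.$$
The claim follows from $2\log(10/9)/46>1/220$. ∎

The square root arises because the $j$-th bit of position is obtained by a manoeuvre of length proportional to $j$.

To compare the two theorems, fix an admissible grid, $\kappa$, $\alpha$ and $\delta\le1/3$. For $37\le n_u\le N$, the least number $T^*$ of evaluations that yields a genuine abstraction with $e_N\le\alpha$, with confidence $1-\delta$, for every $\kappa$-commensurate vessel satisfies
$$\frac{\sqrt{n_uN}}{220}-\log243\ \le\ \log T^*\ \le\ O\big(\sqrt{n_uN}\,\log N\big).$$
If $n_u$ is also fixed, $M$ samples per pair make the algorithm of [1] valid for $\Omega((\log M/\log\log M)^2)$ steps. No learner of genuine abstractions with the same budget can guarantee more than $O((\log M)^2)$ steps.

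## IV. Numerical example

The controller in Theorem 2 depends on the hazard. In this example the specification is fixed before sampling, and it forces the concentration. All figures follow from the formulas above, without simulation.

Take $D=(-8,8]^2$, $\eta_1=\eta_2=1/5$ and 60 heading arcs, so that $n_x=384000$. Use the 37 digits at scale 1. For every input, the hazard is a rock $|z|\le5\cdot10^{-10}$. Let $q_0$ have a corner at the origin, and let $N=4066$.

Let $\Delta_d^\circ$ consist of all genuine transitions of the vessel without the rock. Suppose the digit $d$ leads from a cell with centre $(c,\psi)$ to a cell whose centre has position $c'$. Then
$$|c'-c-e^{i\psi}d/\omega|\le\sqrt2/5+\sqrt{10}\,\pi/60<1/2. \tag{6}$$
Distinct digits are at least 1 apart, so two consecutive cells determine the input used between them.

**The specification.** Let $\mathcal C$ run Focus$(1,210)$, which takes 4065 steps, and then apply the digit 0. We add one override. Whenever $|c|>4$, it instead uses a digit $d\in\{\pm3,\pm3i\}$ for which $e^{i\psi}d/\omega$ points within $45^\circ$ of $-c$. In that case
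$$|c+e^{i\psi}d/\omega|^2\le|c|^2-3\sqrt2\,|c|+9\le(|c|-1/2)^2.$$
By (6), applied to the grid extended over the plane, the centres along all abstract runs satisfy $|c|\le4+\sqrt{10}+1/2<7.7$. These runs therefore stay in $D$. By Lemma 4, actual trajectories never trigger the override.

Let $\phi$ be the set of $N$-step cell sequences generated by $\mathcal C$ on $\Delta_d^\circ$ from $q_0$. None of them contains $\bot$.

**The learned abstraction.** Run the algorithm of [1] with $M=2\cdot10^{11}$. The expected number of samples on the rock is
$$37\cdot60\cdot25\pi\,(5\cdot10^{-10})^2M<0.009.$$
With probability above $0.99$, the learned abstraction is thus contained in $\Delta_d^\circ$, and $\mathcal C$ enforces $\phi$ on it. For $\delta=10^{-6}$, inequality (2) holds with $\mu=1.34\cdot10^{-6}$. The product-measure bound is then $(1-\mu)^N>0.994$.

**The actual vessel.** No trajectory from $q_0$ satisfies $\phi$, whatever its inputs. By (6), such a trajectory would have to use the inputs of $\mathcal C$. Lemma 4 would then give
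$$|z_{4065}|\le2(0.9)^{210}<5\cdot10^{-10},$$
and hence $x_{4066}=\bot$. In particular, the certified controller $\mathcal C$ runs the vessel onto the rock from every point of $q_0$.

## V. Conclusion

For planar vessels with hazards and commensurate turns, a one-step PAC abstraction does give a guarantee on actual closed-loop trajectories. Its worst-case horizon, however, is about the square of the logarithm of the sample size. Adaptive sampling can improve this horizon by at most a factor of order $(\log\log M)^2$, as long as the abstraction is genuine and must serve every controller.

Several questions remain. A factor $\log N$ separates the two exponents, and the gap is wider for incommensurate turns. The lower bound uses hazards and controllers with memory, so it does not settle the case of memoryless reach-avoid controllers. It also leaves room for cheaper methods that first choose a controller and then test it by simulation.
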